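# WildCat by Contraction: A Short Proof of the Near-Linear Attention Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Schröder and Mackey (2026), which bounds the error of their attention approximation WildCat. The algorithm, the rank requirement and the error constant are unchanged. The original argument uses matrix concavity and one differential equation to analyse random pivoting, and a second differential equation to analyse the kernel temperature. We need none of these. A single application of Cauchy–Schwarz shows that each pivot contracts the excess trace of the residual in expectation, and the temperature is handled by substitution. The proof also covers binning and avoids an intermediate operator norm bound that fails as originally stated.

## 1 Introduction

Softmax attention (Vaswani et al., 2017) compares every query with every key, so evaluating it directly on $n$ tokens takes order $n^2$ operations. For suitably bounded inputs, Alman and Song (2023) obtained polynomially small error in near-linear time. Schröder and Mackey (2026) then obtained super-polynomially small error with a practical method, WildCat, which selects a few keys by randomly pivoted Cholesky (Chen et al., 2025) and gives them Nyström weights.

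Their error rates all follow from one non-asymptotic result, their Thm. 2, whose proof has two demanding parts. The first iterates a concave matrix map and compares its eigenvalues with the solution of a differential equation. The second describes an optimal kernel temperature through another differential equation and then transfers the estimates to the temperature that the algorithm uses.

We prove the same theorem by elementary means, without importing any result on pivoting or attention. Three observations do the work.

1. **The trace suffices.** The attention error is controlled by the trace of the Nyström residual, so we need to follow only one scalar.
2. **The trace obeys a linear recursion.** If a rank-$M$ benchmark has trace error $\theta$, each pivot removes, on average, at least a $1/M$ fraction of the residual trace in excess of $2\theta$.
3. **The temperature need not be optimal.** We use only the defining equation of the Lambert W function and the fact that the algorithm's constant $\rho_0$ exceeds $e$.

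**Notation.** We write $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|_{\max}$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_F$ are the largest absolute entry, the largest Euclidean row norm and the Frobenius norm. The positive semidefinite order on symmetric matrices is $\preceq$. For $x>0$, $W_0(x)$ is the positive solution of $we^w=x$; it increases with $x$. Finally, $\mathrm{Ent}(p)=-p\log p-(1-p)\log(1-p)$.

## 2 Coreset Attention and the Residual Trace

Let $\mathbf Q\in\mathbb R^{m\times d}$ and $\mathbf K,\mathbf V\in\mathbb R^{n\times d}$ hold the queries $\mathbf q_i$, keys $\mathbf k_l$ and values as rows. For $\beta>0$, the attention matrix and output are
$$
\mathbf A_{il}=\exp(\beta\langle \mathbf q_i,\mathbf k_l\rangle),\qquad 
\mathbf O_{ij}=\frac{(\mathbf A\mathbf V)_{ij}}{(\mathbf A\mathbf 1)_i}.
$$
WildCat first subtracts the mean key, which does not change $\mathbf O$. Following Schröder and Mackey (2026, Sec. 2.4), we let $\mathbf K$ denote the recentred keys, so that $\sum_l\mathbf k_l=0$. Put $R_{\mathbf Q}=\|\mathbf Q\|_{2,\infty}$ and $R_{\mathbf K}=\|\mathbf K\|_{2,\infty}$.

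### 2.1 From the attention matrix to the output

Given an estimate $\widehat{\mathbf A}$ of $\mathbf A$, WildCat forms $(\widehat{\mathbf A}\mathbf V)_{ij}/(\widehat{\mathbf A}\mathbf 1)_i$, using $0$ instead when the denominator is not positive. It then clips this number to $[\min_l\mathbf V_{lj},\max_l\mathbf V_{lj}]$ to obtain $\widehat{\mathbf O}_{ij}$. The following lemma, proved in App. A, is the only place where we use recentring.

**Lemma 1 (Clipping guarantee).** *For recentred keys and any $\widehat{\mathbf A}\in\mathbb R^{m\times n}$,*
$$
\|\mathbf O-\widehat{\mathbf O}\|_{\max}\le \frac{2}{\sqrt n}\,\|\mathbf V\|_{\max}\,\|\mathbf A-\widehat{\mathbf A}\|_{2,\infty}.
$$

### 2.2 Nyström weighting as a projection

For a temperature $\tau>0$, define
$$
\mathbf H_{ll'}=\exp(\beta\langle\mathbf k_l,\mathbf k_{l'}\rangle/\tau^2),\qquad 
u=\beta\tau^2R_{\mathbf Q}^2,\qquad z=\beta R_{\mathbf K}^2/\tau^2 .
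$$
A coreset $\mathcal S\subseteq[n]$ with $\mathbf H_{\mathcal S,\mathcal S}$ invertible determines weights, an attention estimate and a residual:
$$
\mathbf W=\mathbf H_{\mathcal S,\mathcal S}^{-1}\mathbf H_{\mathcal S,:},\qquad 
\widehat{\mathbf A}=\mathbf A_{:,\mathcal S}\mathbf W,\qquad 
\mathbf R=\mathbf H-\mathbf H_{:,\mathcal S}\mathbf W.
$$
The implementation adds the mean key back to the coreset. This multiplies each row of $\widehat{\mathbf A}$ by a positive number and so does not affect $\widehat{\mathbf O}$. In App. B we view $\mathbf W$ as an orthogonal projection and obtain the following bound.

**Lemma 2 (Projection guarantee).** *We have $0\preceq\mathbf R\preceq\mathbf H$ and $\|\mathbf A-\widehat{\mathbf A}\|_{2,\infty}^2\le e^{u}\operatorname{tr}\mathbf R$.*

### 2.3 Random pivoting as a contraction

Selection starts from $\mathcal S=\emptyset$ and $\mathbf R=\mathbf H$. Each round adds the index $l$ to $\mathcal S$ with probability $\mathbf R_{ll}/\operatorname{tr}\mathbf R$. The residual then becomes the Schur complement
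$$
\mathbf R'=\mathbf R-\mathbf R_{:,l}\mathbf R_{l,:}/\mathbf R_{ll}. \tag{1}
$$
If the residual reaches zero, later rounds do nothing. Let $\mathbf R^{(r)}$ be the residual after $r$ rounds. The next result, proved in App. C, is our entire analysis of this process.

**Theorem 1 (Trace contraction).** *Let $M,r\ge1$ be integers. If $\mathbf T\preceq\mathbf H$ has rank at most $M$, then*
$$
\mathbb E\operatorname{tr}\mathbf R^{(r)}\le 2\operatorname{tr}(\mathbf H-\mathbf T)+(1-1/M)^r\operatorname{tr}\mathbf H .
$$

### 2.4 Temperature and binning

WildCat with rank parameter $r$ runs $r$ rounds at the temperature given by
$$
\tau^2=\frac{R_{\mathbf K}}{R_{\mathbf Q}}\,\frac{b_0}{2W_0(b_0/(2\rho_0))},\qquad 
b_0=\frac{\log n}{\beta R_{\mathbf Q}R_{\mathbf K}}+2, \tag{2}
$$
where $\rho_0=\sqrt{1+e^{W_0(2/e^2)+2}}>e$.

With $B>1$ bins, the recentred keys are split into groups of size $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$. Each bin evaluates (2) with its own key radius and its own length, and runs $\lceil r/B\rceil$ rounds. The resulting estimates form the column blocks of $\widehat{\mathbf A}$. Here we read the $n$ passed to the temperature inside the bin loop of the original Alg. 2 as the bin length, which is its meaning on the preceding line of that loop. Rem. F.1 discusses other conventions.

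We assume $R_{\mathbf Q}R_{\mathbf K}>0$ and $\lfloor n/B\rfloor\ge2$, as is needed for the parameters of the theorem to be defined.

## 3 The Approximation Guarantee

We apply Thm. 1 to the same benchmark as Schröder and Mackey, the truncated exponential series
$$
\mathbf T^s_{ll'}=\sum_{j=0}^s\frac{(\beta\langle\mathbf k_l,\mathbf k_{l'}\rangle/\tau^2)^j}{j!}.
$$
Two standard estimates, proved in Apps. D and E, describe its accuracy and size.

**Lemma 3 (Truncation guarantee).** *For every integer $s\ge0$, we have $\mathbf T^s\preceq\mathbf H$, $\operatorname{rank}\mathbf T^s\le\binom{s+d}{d}$, and*
$$
\operatorname{tr}(\mathbf H-\mathbf T^s)\le n\,e^{z-1}\Big(\frac{ez}{s+1}\Big)^{s+1}.
$$

**Lemma 4 (Monomial count).** *For integers $s,d\ge1$ and real $t\ge s$,*
$$
\binom{s+d}{d}\le\frac12\exp\Big((t+d)\,\mathrm{Ent}\Big(\frac{t}{t+d}\Big)\Big).
$$

Substituting the temperature (2) into these bounds gives the main theorem, as we show in App. F.

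**Theorem 2 (WildCat guarantee; Schröder and Mackey, 2026, Thm. 2).** *For $a\ge\frac12$, set*
$$
\gamma=\frac{\beta R_{\mathbf Q}R_{\mathbf K}}{\log n},\qquad 
\delta=\frac d{\log n},\qquad 
\sigma=\frac{a+\gamma}{W_0\big(\frac1{2\rho_0\gamma}+\frac1{\rho_0}\big)}.
$$
*If $B=1$ and*
$$
r\ge1+\frac1{\sqrt\pi}\,n^{(\sigma+\delta)\mathrm{Ent}(\frac{\sigma}{\sigma+\delta})}\log\big(n^{2a+\sigma+3\gamma}\big), \tag{3}
$$
*then the output $\widehat{\mathbf O}_r$ of WildCat satisfies*
$$
\mathbb E\|\mathbf O-\widehat{\mathbf O}_r\|_{\max}\le3\|\mathbf V\|_{\max}\,n^{-a}.
$$
*The statement remains true for $B>1$ after replacing $(n,r)$ by $(n_{\rm eff},r_{\rm eff})=(\lfloor n/B\rfloor,\lceil r/B\rceil)$.*

The proof gives the same bound for the root mean squared error. The headline rate of Schröder and Mackey follows directly.

**Corollary 1 (Bounded inputs).** *If $d$ and $\beta R_{\mathbf Q}R_{\mathbf K}$ are bounded and $B=1$, some $r\in O((\log n)^{d+2})$ gives expected error at most $3\|\mathbf V\|_{\max}n^{-\sqrt{\log\log n}}$ for all large $n$.*

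*Proof.* Take $a=\sqrt{\log\log n}$. Since $W_0(x)\sim\log x$ as $x\to\infty$, we have $\sigma\to0$. With $t=\sigma\log n$, the power of $n$ in front of the logarithm in (3) equals $(1+d/t)^t(1+t/d)^d\le e^d(1+t/d)^d\in O((\log n)^d)$. The logarithm is $O(a\log n)$. ∎

Tab. 1 compares the two proofs step by step.

**Table 1: Ingredients of the two proofs.**

| Step | Schröder and Mackey (2026) | This paper |
|---|---|---|
| Clipping | Decomposition into three error terms | One identity |
| Pivoting | Matrix concavity and monotonicity, eigenvalue recursion, differential equation, Eckart–Young–Mirsky | Cauchy–Schwarz and a linear recursion |
| Taylor order | Inversion of the remainder bound | Substitution |
| Rank | Robbins' form of Stirling's formula | Three terms of a binomial expansion |
| Temperature | Stationary points, inverse function theorem, differential equation, concavity | $\rho_0>e$ |
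| Binning | No separate proof | Sum over bins |

### 3.1 Relation to earlier work

The algorithm, Thm. 2 and the plan of combining clipping, Nyström projection and Taylor truncation are due to Schröder and Mackey. Our Lems. 1–4 are variants of theirs. The Taylor features go back at least to Cotter et al. (2011), and the use of Jensen's inequality on the softmax denominator is standard. Serret and Grigori (2026) develop other selection rules in the same feature space. We know of no other proof of Thm. 2.

Random pivoting descends from the adaptive sampling of Deshpande et al. (2006), who already obtain a benchmark term plus a geometrically decaying term when columns are drawn in batches. For single pivots, Chen et al. (2025) give the one-step expectation identity that we rederive in App. C. They also prove a trace bound of the same type as Thm. 1, using matrix concavity and a differential equation. Epperly (2026) and Divan and Gilles (2026) obtain sharper rates through determinants and estimates of elementary symmetric polynomials. We claim no new rate for pivoting. The contribution of Thm. 1 is a proof that needs neither set of tools and still fits within the constants of (3).

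Working with the trace also closes a gap. Adapting Epperly and Moreno (2023), Schröder and Mackey (2026, Thm. 1) assert that $\mathbb E\|\mathbf R^{(r)}\|_{\rm op}\le\varepsilon$ whenever
$$
r\ge\operatorname{rank}(\mathbf T)\log\frac{\|\mathbf H\|_{\rm op}}{\varepsilon}+\operatorname{tr}(\mathbf H-\mathbf T)\Big(\frac1\varepsilon-\frac1{\|\mathbf H\|_{\rm op}}\Big).
$$
The argument for their Lem. D.1 controls only $\|\mathbb E\mathbf R^{(r)}\|_{\rm op}$, and the stronger assertion fails. For the kernel matrix $\mathbf H=\mathbf I_2$, with $\mathbf T=0$, $r=1$ and $\varepsilon=2/3$, the condition holds but the residual always has norm $1$. Our proof shows that their main theorem is unaffected.

## 4 Conclusions

The WildCat guarantee follows from a scalar contraction and a Taylor remainder bound. The contraction holds for every positive semidefinite kernel matrix, so it may be useful for other forms of kernelised attention. Its limitation is that it works with a single benchmark rank and therefore does not recover the finer decay rates of the determinant-based analyses.

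## A Proof of Lem. 1: Clipping guarantee

Fix $i,j$ and write
$$
o=\mathbf O_{ij},\quad \hat o=\widehat{\mathbf O}_{ij},\quad D=(\mathbf A\mathbf 1)_i,\quad \widehat D=(\widehat{\mathbf A}\mathbf 1)_i,\quad \Delta=\sum_l|\mathbf A_{il}-\widehat{\mathbf A}_{il}|.
$$
Both $o$ and $\hat o$ lie in the clipping interval. We claim that $D|o-\hat o|\le2\|\mathbf V\|_{\max}\Delta$.

If $\widehat D\le0$, then $\Delta\ge D$ and the claim is immediate. Otherwise, let $\tilde o$ be the ratio before clipping. Then
$$
D(o-\hat o)+\widehat D(\hat o-\tilde o)=\sum_l(\mathbf A_{il}-\widehat{\mathbf A}_{il})(\mathbf V_{lj}-\hat o).
$$
The two terms on the left cannot have opposite signs, because $\hat o$ lies between $o$ and $\tilde o$. The right side has absolute value at most $2\|\mathbf V\|_{\max}\Delta$, which proves the claim.

Finally, $\Delta\le\sqrt n\,\|\mathbf A-\widehat{\mathbf A}\|_{2,\infty}$ by Cauchy–Schwarz, and $D\ge n\exp(\frac\beta n\sum_l\langle\mathbf q_i,\mathbf k_l\rangle)=n$ by Jensen's inequality. ∎

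## B Proof of Lem. 2: Projection guarantee

Define $\phi:\mathbb R^d\to\ell^2(\mathbb N_0^d)$ in multi-index notation by
$$
\phi_\alpha(\mathbf x)=(\beta/\tau^2)^{|\alpha|/2}\,\mathbf x^\alpha/\sqrt{\alpha!}.
$$
The exponential series gives $\langle\phi(\mathbf x),\phi(\mathbf y)\rangle=\exp(\beta\langle\mathbf x,\mathbf y\rangle/\tau^2)$. Thus $\mathbf H$ is the Gram matrix of the $\phi(\mathbf k_l)$, and $\mathbf A_{il}=\langle\phi(\tau^2\mathbf q_i),\phi(\mathbf k_l)\rangle$.

Let $P$ be the orthogonal projection onto the span of $\{\phi(\mathbf k_j):j\in\mathcal S\}$. The normal equations give $P\phi(\mathbf k_l)=\sum_{j\in\mathcal S}\mathbf W_{jl}\phi(\mathbf k_j)$. Hence $\mathbf H-\mathbf R$ and $\mathbf R$ are the Gram matrices of the vectors $P\phi(\mathbf k_l)$ and $(I-P)\phi(\mathbf k_l)$ respectively, so both are positive semidefinite. Moreover,
$$
(\mathbf A_{il}-\widehat{\mathbf A}_{il})^2=\langle\phi(\tau^2\mathbf q_i),(I-P)\phi(\mathbf k_l)\rangle^2\le e^{\beta\tau^2\|\mathbf q_i\|_2^2}\,\mathbf R_{ll}\le e^u\,\mathbf R_{ll}.
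$$
Summing over $l$ completes the proof. ∎

## C Proof of Thm. 1: Trace contraction

Let $\theta=\operatorname{tr}(\mathbf H-\mathbf T)$, and let $\boldsymbol\Pi$ be the orthogonal projection onto the range of $\mathbf T$. Condition on the current residual $\mathbf R$, and put $x=\operatorname{tr}\mathbf R$ and $y=\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf R)$. Since $\mathbf R\preceq\mathbf H$ and $(\mathbf I-\boldsymbol\Pi)\mathbf T=0$,
$$
y\le\operatorname{tr}\big((\mathbf I-\boldsymbol\Pi)(\mathbf H-\mathbf T)\big)\le\theta .
$$
Cauchy–Schwarz and $\|\boldsymbol\Pi\|_F^2\le M$ now give
$$
M\|\mathbf R\|_F^2\ge\big(\operatorname{tr}(\boldsymbol\Pi\mathbf R)\big)^2=(x-y)^2\ge x(x-2\theta).
$$
Suppose $x>0$. A column of $\mathbf R\succeq0$ vanishes whenever its diagonal entry does. By (1), the expected decrease in trace is therefore
$$
\sum_{l:\,\mathbf R_{ll}>0}\frac{\mathbf R_{ll}}x\cdot\frac{\|\mathbf R_{:,l}\|_2^2}{\mathbf R_{ll}}=\frac{\|\mathbf R\|_F^2}{x}\ge\frac{x-2\theta}M .
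$$
Equivalently,
$$
\mathbb E[\operatorname{tr}\mathbf R'-2\theta\mid\mathbf R]\le(1-1/M)(\operatorname{tr}\mathbf R-2\theta).
$$
This also holds when $x=0$, since then $\mathbf R'=0$ and $\theta\ge0$. Taking expectations and iterating gives $\mathbb E\operatorname{tr}\mathbf R^{(r)}-2\theta\le(1-1/M)^r(\operatorname{tr}\mathbf H-2\theta)$, which implies the theorem. ∎

## D Proof of Lem. 3: Truncation guarantee

With the features of App. B, let $\mathbf f_\alpha=(\phi_\alpha(\mathbf k_l))_{l\in[n]}$. Then $\mathbf H=\sum_\alpha\mathbf f_\alpha\mathbf f_\alpha^\top$, and $\mathbf T^s$ consists of the $\binom{s+d}d$ terms with $|\alpha|\le s$. This proves the first two claims.

Let $p=s+1$. Each diagonal entry of $\mathbf H-\mathbf T^s$ is at most
$$
\sum_{j\ge0}\frac{z^{p+j}}{(p+j)!}\le e^z\,\frac{z^p}{p!}\le e^{z-1}\Big(\frac{ez}p\Big)^p,
$$
because $(p+j)!\ge p!\,j!$ and $\log p!\ge\int_1^p\log x\,dx=p\log p-p+1$. ∎

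## E Proof of Lem. 4: Monomial count

The binomial expansion of $(s+d)^{s+d}$ contains the term $\binom{s+d}ds^sd^d$. Its two neighbours equal this term multiplied by $\frac s{s+1}$ and by $\frac d{d+1}$, and both factors are at least $\frac12$. Hence
$$
2\binom{s+d}d\le\frac{(s+d)^{s+d}}{s^sd^d}=\exp\Big((s+d)\,\mathrm{Ent}\Big(\frac s{s+d}\Big)\Big).
$$
The exponent has derivative $\log(1+d/s)>0$ in $s$, so we may replace $s$ by $t$ on the right. ∎

## F Proof of Thm. 2: WildCat guarantee

**Parameters.** Put
$$
\varepsilon=n^{-a},\quad c=\beta R_{\mathbf Q}R_{\mathbf K},\quad t=\sigma\log n,\quad 
w=W_0\Big(\frac{\frac12\log n+c}{\rho_0c}\Big),\quad\rho=\rho_0e^w .
$$
The definitions of $\sigma$ and $W_0$, together with $a\ge\frac12$ and $\rho_0>e$, give
$$
tw=a\log n+c,\qquad c\rho=\frac{\frac12\log n+c}{w}\le t,\qquad \rho\ge e^{1+w}. \tag{4}
$$

**Bounding the residual trace.** Consider any $n'$ keys, not necessarily centred, and any temperature for which their parameter $z$ satisfies $z\le c/\rho$. We show that (3) implies
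$$
\mathbb E\operatorname{tr}\mathbf R^{(r)}\le\tfrac74\,n'e^{-t}\varepsilon^2. \tag{5}
$$
Take $s=\lfloor t\rfloor$ and $M=\binom{s+d}d$. By (4), $z\le t/\rho^2\le(s+1)e^{-2-2w}$, so
$$
\Big(\frac{ez}{s+1}\Big)^{s+1}\le e^{-(1+2w)t}=e^{-t-2c}\varepsilon^2 .
$$
If $s\ge1$, then (3), Lem. 4 and $\frac1{\sqrt\pi}>\frac12$ give $r\ge M(2a\log n+t+3c)$. Therefore
$$
(1-1/M)^r\le e^{-t-3c}\varepsilon^2 .
$$
If $s=0$, then $M=1$ and this inequality is trivial. Now apply Thm. 1 and Lem. 3, using $\operatorname{tr}\mathbf H\le n'e^z$ and $z\le c$:
$$
\mathbb E\operatorname{tr}\mathbf R^{(r)}\le n'e^{c}\Big(\frac2e\,e^{-2c}+e^{-3c}\Big)e^{-t}\varepsilon^2\le\Big(1+\frac2e\Big)n'e^{-t}\varepsilon^2 .
$$
Since $1+2/e<7/4$, this proves (5).

**One bin.** The temperature (2) is exactly $\tau^2=\rho R_{\mathbf K}/R_{\mathbf Q}$. Hence $z=c/\rho$ and $u=c\rho\le t$. Lems. 1 and 2 and (5) yield
$$
\mathbb E\|\mathbf O-\widehat{\mathbf O}_r\|_{\max}^2\le\frac4n\|\mathbf V\|_{\max}^2\,e^u\,\mathbb E\operatorname{tr}\mathbf R^{(r)}\le7\|\mathbf V\|_{\max}^2\varepsilon^2 .
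$$
Jensen's inequality and $\sqrt7<3$ prove the theorem for $B=1$.

**Several bins.** Define $\varepsilon,t,w,\rho$ with $n_{\rm eff}$ in place of $n$. Then (4) and (5) hold with $(n_{\rm eff},r_{\rm eff})$ in place of $(n,r)$. A bin whose keys all vanish is reproduced exactly by one pivot at any temperature, so we may ignore it.

Let bin $b$ have $n_b$ keys and radius $R_b>0$, and put $c_b=\beta R_{\mathbf Q}R_b\le c$. The length $N=n_b$ used in its temperature satisfies
$$
n_{\rm eff}\le N\le\tfrac32\,n_{\rm eff}^{2a}. \tag{6}
$$
By (2), the parameters $z$ and $u$ of this bin are
$$
z_b=\frac{c_b}{\rho_0e^{w_b}},\qquad u_b=c_b\rho_0e^{w_b},\qquad\text{where}\quad 
w_b=W_0\Big(\frac{\log N}{2\rho_0c_b}+\frac1{\rho_0}\Big)\ge w .
$$
Thus $z_b\le c/\rho$, and (5) applies to the bin.

It remains to bound $u_b$. Since $u_b\le c\rho\,e^{w_b-w}\le te^{w_b-w}$, we have $w_b\ge w+\log(u_b/t)\ge w+1-t/u_b$. Multiplying by $u_b$ and using (4) and (6) gives
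$$
u_b(1+w)-t\le u_bw_b=\tfrac12\log N+c_b\le tw+\tfrac12\log\tfrac32 .
$$
Hence $(u_b-t)(1+w)\le\frac12\log\frac32$, and so $e^{u_b-t}\le\sqrt{3/2}<\frac54$.

Squared row norms add across column blocks. Applying Lem. 2 and (5) in each bin gives
$$
\mathbb E\|\mathbf A-\widehat{\mathbf A}\|_{2,\infty}^2\le\sum_b\tfrac54\cdot\tfrac74\,n_b\,\varepsilon^2\le\tfrac{35}{16}\,n\,\varepsilon^2 .
$$
Finally, Lem. 1 applied to all $n$ recentred keys gives $\mathbb E\|\mathbf O-\widehat{\mathbf O}_r\|_{\max}^2\le\frac{35}4\|\mathbf V\|_{\max}^2\varepsilon^2$. Since $\frac{35}4<9$ and $\varepsilon=n_{\rm eff}^{-a}$, the theorem follows. ∎

**Remark F.1 (Other binning conventions).** The proof never uses the additive $1$ in (3), so $\lfloor r/B\rfloor$ rounds per bin also suffice. The length in the temperature formula enters only through (6), so every bin may use $N=n_{\rm eff}$ instead of its own size. A variant in which each bin uses the full length $N=n$ is covered when $n\le\frac32n_{\rm eff}^{2a}$; we make no claim about that variant otherwise.
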